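# On Distribution-Free Case-Based Learnability of Threshold Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-based hypothesis consists of stored cases and a similarity measure. Globig, Jantke, Lange and Sakakibara showed that, for learning in the limit, one fixed measure suffices for every indexable class. We show that this fails when the number of random examples must be bounded independently of the target and the distribution. We locate the failure for threshold languages, the languages defined by a linear inequality in the letter counts over $d$ letters. Throughout, cases must come from the sample, and similarities are compared rather than summed.

First, threshold languages are learnable by selecting and weighting cases under some fixed measure if and only if $d\le 2$. For two letters, two weighted cases and an asymmetric measure suffice. For three letters, no measure guarantees a fixed advantage over guessing at any sample size.

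Second, let the learner choose its measure from an arbitrary class. For some pair of cases, the regions in which one beats the other must then have VC dimension at least $d-2$, where one of the two may be a dummy case of similarity zero. For $d\ge3$ this is exact if the learner may choose a measure for each pair and combine the comparisons freely. The threshold languages themselves have VC dimension $d+1$, so a case base of any size saves at most three dimensions.

# 1 Introduction

A case-based learner stores labeled examples and classifies a new instance by retrieving the most similar ones (cf. [AKA91]). It can improve its hypothesis by selecting cases [Har68], by weighting them [CS93], or by changing the similarity measure. How far these three activities can replace one another is an old question in case-based reasoning (cf. [WG94], e.g.).

Globig, Jantke, Lange and Sakakibara [GJLS97] answered it for identification in the limit. Every indexable class can be learned under a single fixed measure, with case bases of at most two cases. If cases can only be collected as they arrive, it suffices to tune one weight per case. The measures used there encode indices of languages into particular strings, and the learner waits until such a string is presented. For containment decision lists, the same authors show that collecting and weighting cases fails under the natural substring measure. Their results suggest that the obstacle to case-based learning lies in insisting on natural measures.

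In the present paper, we ask what remains if the learner cannot wait. It receives a number of random examples that is fixed before the target and the distribution are chosen. We allow every similarity measure, however unnatural, and we do not bound the number of sample points that may be stored. Our targets are the threshold languages over $d$ letters, i.e., the halfspaces in the letter counts. An unrestricted learner handles them easily. For case-based learners we obtain the following.

- Selecting and weighting cases under some fixed measure succeeds for $d\le2$ and fails for $d\ge3$ (Corollary 8).
- For an arbitrary class of measures, we consider the VC dimension of the decision regions that it can produce from one fixed pair of cases. Learning requires this *bisector dimension* to be at least $d-2$ (Theorem 3). For $d\ge3$ the bound is exact if comparisons may be chosen pair by pair and combined arbitrarily (Theorem 4).
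- The lower bound covers global and per-case feature weighting, and it extends to smooth concept families such as balls and ellipses (Section 6).

The negative results apply to every rule that uses similarities only through comparisons, including the $k$-nearest neighbor rule for every $k$. They have three limitations. They do not cover artificial prototypes that are absent from the sample. They do not cover rules that add up similarities. Finally, the hard distributions have finite support but involve extremely long strings, so sample sizes that grow with the string length are not excluded.

Earlier PAC analyses of case-based learning concern particular algorithms (cf. [GB95] and [GB97]). The literature on condensing bounds the error in terms of the number of retained cases, margins, or the doubling dimension of a given metric (cf. [GKN14] and [KSW17]). Gottlieb, Sharabi and Weiss [GSW24] study the additional compression that case weights permit under a given distance. Closest in spirit is the work of Ben-David, Eiron and Simon [BES02], who show by counting that most classes of small VC dimension have no large-margin embedding into halfspaces. Here the halfspaces themselves are the hard class. We know of no earlier published bound for them that covers all real-valued measures together with all choices of cases and weights.

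Our lower bounds pass to a homogeneous part of the domain. Alon, Livni, Malliaris and Moran [ALMM19] used Ramsey's theorem for a similar purpose in private learning. We use Gallai's theorem and its canonical version [DGPV83]. The case of three letters also rests on a rigidity argument, whose linear step is the classical one for bipartite frameworks due to Bolker and Roth [BR80] and Whiteley [Whi84].

Section 2 fixes the model. Section 3 treats two letters. Section 4 deals with arbitrary classes of measures, and Section 5 with weights over three letters. Applications follow in Section 6, and open questions in Section 7.

## 2 Preliminaries

Let $X$ be a set of instances. Except in Section 6, the reader may think of $X=\Sigma^*$ with $|\Sigma|=d$. For $u\in\Sigma^*$, let $\pi(u)=(u_1,\dots,u_d)\in\mathbb N^d$ be its vector of letter counts, and let $|u|$ be its length. We identify a vector in $\mathbb N^d$ with one fixed string having these counts. A **threshold language** is a set $\{u\mid c\cdot\pi(u)>c_0\}$ with $c\in\mathbb Z^d$ and $c_0\in\mathbb Z$. The non-empty threshold languages form an indexable class $\mathcal T_d$ of VC dimension $d+1$.

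A **similarity measure** is any function $\sigma:X\times X\to[0,\infty)$. Its first argument is the stored case and its second the instance to be classified. In [GJLS97], measures are computable and take rational values in $[0,1]$. The measures in our positive results are of that kind. The negative results need no such assumption.

**Definition 1** (cf. [GJLS97]). *A **case base** $CB$ consists of finite sets $CB^+$ and $CB^-$ of positive and negative cases. We set*
$$L(CB,\sigma)=\{u\mid \exists w\in CB^+\,[\sigma(w,u)>0\ \wedge\ \forall v\in CB^-\ \sigma(w,u)>\sigma(v,u)]\}.$$
*By $\mathcal S[\sigma]$ we denote the class of all **weighted measures** $\sigma_\alpha(w,u)=\alpha(w)\sigma(w,u)$ with $\alpha:X\to[0,\infty)$.*

We call $L(CB,\sigma)$ a **standard hypothesis**. Our lower bounds hold for a much wider notion of hypothesis. Let $\bot$ be a dummy case with $\sigma(\bot,u)=0$ for all $\sigma$ and $u$.

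**Definition 2.** *For $w\in X$ and $v\in X\cup\{\bot\}$, the **bisector** of $w$ and $v$ under $\sigma$ is*
$$B_\sigma(w,v)=\{u\mid\sigma(w,u)>\sigma(v,u)\}.$$
*Let $\mathcal S$ be a class of measures, and let $E\subseteq X$ be finite. For every $w\in E$ and every $v\in E\cup\{\bot\}$ with $v\ne w$, choose one bisector $B_\sigma(w,v)$ with $\sigma\in\mathcal S$. The measure may differ from pair to pair. Any Boolean combination of the chosen bisectors and the singletons $\{w\}$, $w\in E$, is an **ordinal hypothesis** over $E$ with respect to $\mathcal S$.*

Every standard hypothesis with cases from $E$ is ordinal. So is every $k$-nearest neighbor vote and every vote weighted by rank.

A sample of size $m$ consists of $m$ independent draws from a distribution $\mu$, labeled by the target $L$. The error of a hypothesis $H$ is $\mu(H\triangle L)$.

**Definition 3.** *Let $\mathcal C$ be a class of subsets of $X$, and let $\mathcal S$ be a class of measures.*

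(1) *$\mathcal C$ is **learnable with respect to $\mathcal S$** by standard (ordinal) hypotheses iff for every $\varepsilon>0$ there are an $m$ and a learner with the following property. From a sample of size $m$, the learner forms a standard (ordinal) hypothesis, using cases from the sample and measures from $\mathcal S$. Its expected error is at most $\varepsilon$ for all $L\in\mathcal C$ and all $\mu$.*

(2) *$\mathcal C$ **defeats** $\mathcal S$ iff for all $m$ and all $\gamma>0$ there are an $L\in\mathcal C$ and a finitely supported $\mu$ such that the least error of an ordinal hypothesis over a sample of size $m$ has expectation at least $\frac12-\gamma$.*

Thus, if $\mathcal C$ defeats $\mathcal S$, even a learner that knows $L$ and $\mu$ cannot guarantee a fixed advantage over guessing. We use four known results.

**Proposition 1.** (a) [BEHW89] *On a countable domain, let a learner output hypotheses that agree with the sample and lie in a fixed class of finite VC dimension. Then its expected error tends to $0$ with the sample size, uniformly in the target and the distribution.*

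(b) [WD81] *If $f_0$ is a real function and $\mathcal F$ is a vector space of real functions, then the sets $\{u\mid f_0(u)+f(u)>0\}$, $f\in\mathcal F$, have VC dimension at most $\dim\mathcal F$.*

**Proposition 2** (Gallai, cf. [GRS90]). *For every finite $G\subseteq\mathbb R^d$ and every $c$, there is a finite $F\subseteq\mathbb R^d$ such that every coloring of $F$ with $c$ colors is constant on some set $f+\lambda G\subseteq F$ with $\lambda>0$. If $G\subseteq\mathbb Z^d$, one may take $F\subseteq\mathbb Z^d$.*

A coloring with arbitrarily many colors is **canonical** on a subset of $\mathbb Q^d$ if there is a linear subspace $W\subseteq\mathbb Q^d$ such that two of its points have the same color iff their difference lies in $W$.

**Proposition 3** [DGPV83]. *For every finite $G\subseteq\mathbb Z^d$ there is a finite $F\subseteq\mathbb Z^d$ such that every coloring of $F$ is canonical on some set $f+\lambda G\subseteq F$ with $\lambda>0$.*

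**Proposition 4** [Erd64]. *Let $\delta>0$ and $k\in\mathbb N$. If $P$ is a sufficiently large finite set, then every subset of $P^3$ with at least $\delta|P|^3$ elements contains a product $A\times B\times T$ with $|A|=|B|=|T|=k$.*

## 3 Learning by Tuning Weights: Two Letters

Under the Euclidean distance, the boundary between two cases is perpendicular to the segment joining them. The following measure makes it run along that segment instead.

For $x,y\in\mathbb Z^2$, let $\det(x,y)=x_1y_2-x_2y_1$. The function $\kappa(x)=1-2^{-x_1-1}(1+2^{-x_2})$ maps $\mathbb N^2$ into $[0,1)$ and is strictly increasing in the lexicographic order. Hence, it is strictly monotone along every line. Applying both functions to strings via their letter counts, we set
$$\sigma^*(w,u)=\bigl(1+\kappa(w)\kappa(u)\bigr)\cdot 2^{\det(w,u)-|w|^2-|u|^2-1}.$$
This measure is computable and has rational values in $(0,1]$.

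**Theorem 1.** *The class $\mathcal T_2$ is learnable with respect to $\mathcal S[\sigma^*]$ by standard hypotheses with at most two cases. For samples of size $m\ge2$, the error exceeds $\varepsilon$ with probability at most $m^2(1-\varepsilon)^{m-2}$.*

*Proof.* Consider a positive case $w$ and a negative case $v$ with $\pi(w)\neq\pi(v)$. Give them the weights $\alpha(w)=\sigma^*(v,v)$ and $\alpha(v)=\sigma^*(w,v)$, and let $H(w,v)$ be the resulting standard hypothesis. In vector expressions we omit $\pi$.

**Observation.** We have $u\in H(w,v)$ iff either $\det(w-v,u-v)>0$, or $u=v+\tau(w-v)$ for some $\tau>0$.

Let $q(u)=(1+\kappa(w)\kappa(u))/(1+\kappa(v)\kappa(u))$. Then $u\in H(w,v)$ iff
$$2^{\det(w-v,\,u-v)}\cdot q(u)/q(v)>1.$$
The values of $q$ lie all in $[1,2)$ or all in $(\frac12,1]$, so $\frac12<q(u)/q(v)<2$. The determinant is an integer, and therefore it decides the matter unless it vanishes. On the line through $v$ and $w$, the function $q$ increases strictly in the direction from $v$ to $w$. Indeed, $q$ is increasing in $\kappa(u)$ if $\kappa(w)>\kappa(v)$, and decreasing otherwise. The observation follows.

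If the sample has no positive example, the learner outputs the empty case base. If it has no negative example, the learner stores one positive case, which represents $\Sigma^*$.

Otherwise, consider the differences $p-n$ of a positive and a negative example. They lie in an open halfplane $\{z\mid c\cdot z>0\}$. Hence, one of them, say $w-v$, satisfies $\det(w-v,p-n)\ge0$ for all $p$ and $n$. On the line through $v$ and $w$, all negative examples precede all positive ones. Replace $v$ by the last negative example on this line, which multiplies $w-v$ by a positive number. Now
$$\det(w-v,p-v)\ge0\qquad\text{and}\qquad\det(w-v,n-v)=-\det(w-v,w-n)\le0$$
for all positive $p$ and all negative $n$. By the observation, $H(w,v)$ agrees with the whole sample, and the learner outputs it.

It remains to apply the compression argument of [LW86]. The hypothesis is constant or is determined by an ordered pair of sample positions, which gives at most $m^2$ possibilities. Each of them has error above $\varepsilon$ and agrees with the remaining examples with probability at most $(1-\varepsilon)^{m-2}$. $\square$

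## 4 Learning with Arbitrary Classes of Similarity Measures

We next measure the flexibility of a class of measures by what it can do with two fixed cases.

**Definition 4.** *The **bisector dimension** of $\mathcal S$ is the supremum, over all $w\in X$ and $v\in X\cup\{\bot\}$, of the VC dimension of $\{B_\sigma(w,v)\mid\sigma\in\mathcal S\}$.*

A single measure has bisector dimension $0$. The class $\mathcal S[\sigma]$ has bisector dimension at most $1$, since the bisectors of a fixed pair form a chain. The definition places no bound on the VC dimension obtained by varying the cases, which may be infinite even for a single measure.

All our hard distributions have the following form. A **ladder** for $L$ consists of $2n$ distinct instances $u_t^+\in L$ and $u_t^-\notin L$, where $t$ ranges over $n$ indices. The pair $\{u_t^+,u_t^-\}$ is **rung** $t$. A set **cuts** a rung if it contains exactly one of its two instances.

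**Lemma 2.** *Let $\mu$ be uniform on a ladder for $L$ with $n$ rungs. For $a\ne b$, suppose that every $B_\sigma(w,v)$ with $\sigma\in\mathcal S$, $w$ on rung $a$ and $v$ on rung $b$ cuts at most $c(a,b)$ other rungs. Suppose that $\sum_{a\ne b}c(a,b)\le \bar c\,n^2$, and that every $B_\sigma(w,\bot)$ with $w$ on the ladder cuts at most $\bar c$ rungs other than that of $w$. Then the least error of an ordinal hypothesis over a sample of size $m\ge1$ has expectation at least $\frac12-m^2(1+\bar c)/n$.*

*Proof.* If a hypothesis classifies both instances of a rung correctly, then one of the bisectors or singletons from which it is built cuts that rung.

Two sample positions fall on the same rung with probability at most $m^2/n$. Outside this event, every correctly classified rung is one of the $m$ sampled rungs, or is cut by one of the $m^2$ chosen bisectors. The hypotheses of the lemma bound the contribution of each bisector by a quantity of expectation at most $\bar c$. Hence, the expected fraction of correctly classified rungs is at most $(m^2+m+m^2\bar c)/n$, however the hypothesis is chosen. On every other rung, at least one of the two instances is misclassified. $\square$

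**Definition 5.** *A class $\mathcal C$ has **$d$ degrees of freedom** iff for every $n\ge d$ there are linear forms $\ell_1,\dots,\ell_n$ on $\mathbb R^d$, any $d$ of them linearly independent, with the following property. For all finite sets $F\subseteq\mathbb R^d$ and $Y\subseteq\mathbb R$, there are an injection $x:\{1,\dots,n\}\times Y\to X$ and sets $L_f\in\mathcal C$, $f\in F$, such that $x(t,y)\in L_f$ if $y>\ell_t(f)$, and $x(t,y)\notin L_f$ if $y<\ell_t(f)$.*

The class $\mathcal T_d$ has $d$ degrees of freedom. Take $\ell_t(f)=f_0+f_1t+\dots+f_{d-1}t^{d-1}$, and set
$$x(t,y)=(t,t^2,\dots,t^{d-1},\lfloor Ky\rfloor+K'),\qquad L_f=\Bigl\{u\Bigm| u_d-K'>\lfloor Kf_0\rfloor+\sum_{j=1}^{d-1}\lfloor Kf_j\rfloor u_j\Bigr\}.$$
For large $K$, the map $x$ is injective and the finitely many strict inequalities are preserved. A large integer $K'$ makes the last coordinate non-negative.

**Theorem 3.** *Let $d\ge3$. A class with $d$ degrees of freedom defeats every class of measures of bisector dimension at most $d-3$. In particular, $\mathcal T_d$ does.*

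*Proof.* Let $\mathcal S$ be such a class of measures. Fix $n\ge d$ and the forms $\ell_1,\dots,\ell_n$. Choose a finite $G\subseteq\mathbb R^d$ that contains $0$ and, for any at most $d$ indices and any values $\pm1$ prescribed for them, a vector on which the corresponding forms take these values.

A *test* is a tuple $(a,b,t_1,\dots,t_{d-2})$ of distinct indices, where $b$ may also be $\bot$. A *color* assigns a subset of $\{0,1\}^{d-2}$ to every test. The number of colors depends only on $n$ and $d$. Take $F$ from Proposition 2 for $G$ and this number of colors. Let $Y=\{\ell_t(f)\mid t\le n,\ f\in F\}$, and take $x$ and the sets $L_f$ from Definition 5.

For $f\in F$, write $x_t(f)=x(t,\ell_t(f))$ and $x_\bot(f)=\bot$. The color of $f$ assigns to each test the set of membership patterns that the bisectors $B_\sigma(x_a(f),x_b(f))$, $\sigma\in\mathcal S$, induce on $x_{t_1}(f),\dots,x_{t_{d-2}}(f)$. Let $f+\lambda G$ be monochromatic. The instances $u_t^\pm=x(t,\ell_t(f)\pm\lambda)$ form a ladder for $L_f$.

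**Claim.** Let $w$ lie on rung $a$, and let $v$ lie on a rung $b\ne a$ or be $\bot$. Then no $B_\sigma(w,v)$, $\sigma\in\mathcal S$, cuts $d-2$ other rungs.

Suppose that it cuts the rungs $t_1,\dots,t_{d-2}$, and let $\xi\in\{0,1\}^{d-2}$ be arbitrary. We can select one instance from each of these rungs so that $B_\sigma(w,v)$ induces the pattern $\xi$ on the selection. By the choice of $G$, there is a $g\in G$ such that $w$, $v$ and the selected instances are $x_a(f+\lambda g)$, $x_b(f+\lambda g)$ and the $x_{t_i}(f+\lambda g)$.

Thus the color of $f+\lambda g$ lists $\xi$ for this test, and so does the color of $f$. Since $\xi$ was arbitrary, the bisectors of the single pair $(x_a(f),x_b(f))$ shatter $d-2$ instances. This contradicts the assumption on $\mathcal S$ and proves the claim.

Lemma 2 now applies with $\bar c=d-3$. Since $n$ is arbitrary, the theorem follows. $\square$

Bisector dimension $d+1$ suffices for $\mathcal T_d$, even with standard hypotheses. As in Theorem 4 of [GJLS97], give each language $L$ the measure that is $1$ on $L\times L$ and $0$ elsewhere, and store one positive case. The whole hypothesis then resides in the measure. By Theorem 3, using the case base can improve on this by at most three. For ordinal hypotheses, the saving of three is attained.

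**Theorem 4.** *Let $d\ge3$. There is a class $\mathcal S$ of bisector dimension $d-2$ with respect to which $\mathcal T_d$ is learnable by ordinal hypotheses.*

*Proof.* Write $u'=(u_1,\dots,u_{d-1})$. For a rational affine function $f$ of $u'$, let $U_f=\{u\mid u_d>f(u')\}$. Let $Z_z$ be the set of strings whose letter counts are lexicographically greater than those of $z$.

Consider an unordered pair $\{w,v\}$ with $w'\ne v'$. Let $\Lambda$ be the set of strings whose letter counts lie on the line through $\pi(w)$ and $\pi(v)$. The affine functions vanishing at $w'$ and $v'$ form a space $\mathcal F$ of dimension $d-2$. Fix an ordered basis of $\mathcal F$. Let $N^+$ (or $N^-$) consist of those $u$ for which the first basis function not vanishing at $u'$ is positive (or negative). Let $N^0$ consist of those $u$ at which all of them vanish.

Order the pair in some fixed way, and put $N_{wv}=N^+\cup N^0$ and $N_{vw}=N^-$. For every $f$ whose graph passes through $\pi(w)$ and $\pi(v)$, set
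$$K^f_{wv}=(U_f\cap N_{wv})\cup\Lambda,\qquad K^f_{vw}=(U_f\cap N_{vw})\cup\Lambda .$$

The class $\mathcal S$ contains two kinds of measures.

- For each ordered pair $(w,v)$ and each set $K=K^f_{wv}$, let $\sigma(w,u)=1$ for $u\in K$ and $\sigma(w,u)=\frac12$ otherwise. Let $\sigma(v,\cdot)=\frac12$, and let $\sigma(z,\cdot)=\frac14$ for all other $z$. Then $B_\sigma(w,v)=K$.
- For each $z$, let $\sigma(z,u)=\frac14$ for $u\in Z_z$ and $\sigma(z,u)=0$ otherwise. Let $\sigma(w,\cdot)=\frac12$ for all $w\neq z$. Then $B_\sigma(z,\bot)=Z_z$.

All other bisectors of these measures are $\emptyset$ or $\Sigma^*$.

**Claim.** The bisector dimension of $\mathcal S$ is at most $d-2$.

A pair $(z,\bot)$ has at most three bisectors, so their VC dimension is at most $1$. Now consider the sets $K^f_{wv}$ together with $\emptyset$ and $\Sigma^*$, where $N_{wv}=N^+\cup N^0$. The other order is symmetric.

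The sets $K^f_{wv}$ agree with one another outside $N^+$. Hence, a shattered set with at least two elements lies within $N^+$. Some member of $\mathcal F$ is positive on any given finite subset of $N^+$. Adding large positive or negative multiples of it to $f$ shows that $\emptyset$ and $\Sigma^*$ contribute no further patterns there. Proposition 1(b) yields the claim.

The intersection of $K^f_{wv}$ and $K^f_{vw}$ is $\Lambda$, and their union is the disjoint union of $U_f$ and $\Lambda$. So every Boolean combination of $U_f$, $\Lambda$ and $Z_z$ is an ordinal hypothesis, provided that $w$, $v$ and $z$ occur in the sample. These hypotheses are built from boundedly many halfspaces and thus form a class of finite VC dimension. By Proposition 1(a), it suffices to find one that agrees with the sample.

We may assume that both labels occur. Perturb a strictly separating hyperplane, and exchange the labels if necessary. We obtain a rational affine $f_1$ such that $\eta(u)=u_d-f_1(u')$ is positive on the positive examples and negative on the negative ones. If all examples have the same $u'$, some $Z_z$ agrees with the sample.

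Otherwise, take a generic rational linear form $\xi$ in $u'$, and perturb $f_1$ generically. Then $\xi$ separates the distinct $u'$ in the sample, and $(\xi,\eta)$ is injective on every plane spanned by three sample vectors. After changing the sign of $\xi$ if necessary, some positive $w$ and negative $v$ satisfy $\xi(w)>\xi(v)$. Among such pairs, choose one minimizing
$$\tau=\frac{\eta(w)-\eta(v)}{\xi(w)-\xi(v)}>0 .$$
The function $\zeta=\eta-\tau\xi$ satisfies $\zeta(p)\ge\zeta(n)$ for all positive $p$ and all negative $n$, and $\zeta(w)=\zeta(v)$.

Let $f=f_1+\tau\xi+\zeta(w)$. Its graph passes through $\pi(w)$ and $\pi(v)$, and $U_f$ classifies all examples off the graph correctly. By genericity, all examples on the graph lie in $\Lambda$. Along $\Lambda$ the label changes once, so some $Z_z$ or its complement is correct there. This gives the required hypothesis. By Theorem 3, the bisector dimension of $\mathcal S$ is exactly $d-2$. $\square$

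## 5 Learning by Tuning Weights: Three Letters

Theorem 3 shows that weights fail for $d\ge4$. For $d=3$, Theorem 4 shows that no argument using only the bisector dimension can rule out ordinal hypotheses. We have to use that the bisectors of all pairs come from one function $\sigma$.

A finite set $P\subseteq\mathbb N^2$ is **generic** if the following three conditions hold. Here $h_{pt}$ denotes a non-zero rational affine function vanishing at the distinct points $p$ and $t$.

- (G1) No three points of $P$ are collinear.
- (G2) No non-zero polynomial of degree at most two vanishes at six points of $P$.
- (G3) For any three disjoint pairs of points of $P$, the corresponding functions $h_{pt}$ are linearly independent.

Each condition requires finitely many non-zero polynomials in the coordinates not to vanish. Hence, there are generic sets of every size. Fix one, and let $\mathcal A\cong\mathbb Q^3$ be the space of rational affine functions on the plane.

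**Definition 6.** *A **table system** consists of functions $S_{pt}$, for distinct $p,t\in P$, from $\mathbb Q^2$ into a vector space over $\mathbb Q$. An **offset** is any function $o:P\to\mathbb Q$, and we write $S_{pt}(o)=S_{pt}(o(p),o(t))$. For distinct $p,q,t,t'\in P$, the **rectangle** with rows $p,q$ and columns $t,t'$ is the function*
$$[pq|tt'](o)=S_{pt}(o)-S_{qt}(o)-S_{pt'}(o)+S_{qt'}(o).$$
*A **block** is given by a set of rows and a disjoint set of columns.*

Rectangles are antisymmetric and additive in their rows, e.g., $[pq|tt']=[pq'|tt']+[q'q|tt']$, and likewise in their columns. Every $g\in\mathcal A$ is an offset. By (G1), any offset agrees with some $g\in\mathcal A$ at any three given points. The next lemma shows that the affine offsets determine the rectangles completely.

**Lemma 5.** *Consider a block with three rows and three columns, a rectangle $R$ in it, and an offset $o$. There are finitely many rectangles $R_j$ in the block, functions $g_j\in\mathcal A$ and numbers $c_j\in\mathbb Q$ such that $R(o)=\sum_jc_jR_j(g_j)$ holds for every table system.*

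*Proof.* Rectangle values are finite formal combinations of table entries. By linear algebra, it suffices to consider rational tables for which all rectangles of the block vanish on $\mathcal A$, and to show that they vanish at every offset. Below, $p,q$ are rows and $t,t',t''$ are the three columns.

**Claim 1.** $S_{pt}(y,y')=\varphi_{pt}(y)+\psi_{pt}(y')+k_{pt}yy'$ for some functions $\varphi_{pt},\psi_{pt}$ and some constant $k_{pt}$.

On $\mathcal A$ we have $S_{pt}=S_{qt}+S_{pt'}-S_{qt'}$. Taking finite differences along arbitrary multiples of $h_{qt}$, $h_{pt'}$ and $h_{qt'}$ annihilates the right-hand side. In the arguments $(y,y')$ of $S_{pt}$, the first direction moves only $y$, and the second moves only $y'$. Hence, every mixed difference
$$S_{pt}(y+z,y'+z')-S_{pt}(y+z,y')-S_{pt}(y,y'+z')+S_{pt}(y,y')$$
is invariant under translating $(y,y')$ along $(h_{qt'}(p),h_{qt'}(t))$. The same holds with $t''$ in place of $t'$.

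These two directions are independent. Otherwise, a non-zero combination of $h_{qt'}$ and $h_{qt''}$ would vanish at $p$, $t$ and $q$, contrary to (G1). So the mixed difference does not depend on $(y,y')$. It is then additive in $z$ and in $z'$, and therefore equals $k_{pt}zz'$. Claim 1 follows.

**Claim 2.** We may assume that all $S_{pt}$ are polynomials of degree at most two.

By Claim 1, the identity $[pq|tt'](g)=0$ expresses $(\varphi_{pt}-\varphi_{pt'})(g(p))$ as the sum of a quadratic form in $g$ and of functions of $g(q)$, of $g(t)$ and of $g(t')$. Three differences, along multiples of $h_{qt}$, $h_{qt'}$ and again $h_{qt}$, annihilate this sum. Each of them shifts $g(p)$ by an arbitrary rational. So all third differences of $\varphi_{pt}-\varphi_{pt'}$ vanish, and it is a polynomial of degree at most two on $\mathbb Q$. The same holds for $\psi_{pt}-\psi_{qt}$.

Fix a row $p_0$ and a column $t_0$, and subtract $\varphi_{pt_0}(y)+\psi_{p_0t}(y')$ from each $S_{pt}$. This changes no rectangle and proves Claim 2.

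By scaling $g$, we see that the homogeneous parts of the tables satisfy the hypothesis separately. For degree zero there is nothing to prove.

*Case 1.* The tables are linear.

Let $\hat p=(p,1)\in\mathbb Q^3$. Then $S_{pt}(g)=g\cdot V_{pt}$ for a vector $V_{pt}$ in the span of $\hat p$ and $\hat t$. Since the rectangles vanish on $\mathcal A$, there are vectors $X_p$ and $Y_t$ with $V_{pt}=X_p+Y_t$. Hence $\det(\hat p,\hat t,X_p+Y_t)=0$.

The vectors $\hat p$ of the three rows form a basis. Define a bilinear form $\beta$ by $\beta(\hat p,z)=\det(\hat p,z,X_p)$. Checking on this basis, we find $\beta(z,\hat t)=-\det(z,\hat t,Y_t)$ for each column $t$. Thus $\beta(z,z)$ vanishes at all six points, and by (G2) it vanishes identically. So $\beta(z,z')=\det(z,z',X)$ for some vector $X$.

It follows that $X_p-X=a_p\hat p$ and $Y_t+X=b_t\hat t$ for some scalars $a_p$ and $b_t$. Therefore $S_{pt}(y,y')=a_py+b_ty'$, and all rectangles vanish at every offset.

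*Case 2.* $S_{pt}(y,y')=a_{pt}y^2+k_{pt}yy'+b_{pt}y'^2$.

Differentiating in a direction $h\in\mathcal A$ gives linear tables that satisfy the hypothesis. By Case 1, their coefficient of $y$, which is $2a_{pt}h(p)+k_{pt}h(t)$, does not depend on $t$. The choice $h=h_{pt'}$ gives $k_{pt}=0$. The choice $h=1$ then shows that $a_{pt}$ does not depend on $t$. Symmetrically, $b_{pt}$ does not depend on $p$. Again, all rectangles vanish at every offset. $\square$

The constants in Lemma 5 depend on $P$, and different rectangles may have very different magnitudes. It is therefore convenient to work in an ordered field containing $\mathbb R$. We write $x\lesssim y$ if $|x|\le j|y|$ for some $j\in\mathbb N$. We write $x\ll y$ if $y\neq0$ and $j|x|\le|y|$ for all $j\in\mathbb N$. Exactly one of $x\ll y$ and $y\lesssim x$ holds.

**Definition 7.** *A table system with values in such a field is **homogeneous** iff the following conditions hold for all rectangles $R$ and $R'$.*

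- (H1) *The sign of $R(g)$, and the truth values of $|R(g)|\le|R'(g)|$ and of $R(g)\ll R'(g)$, do not depend on $g\in\mathcal A$.*
- (H2) *If $R$ is non-zero on $\mathcal A$, there is a linear subspace $W_R\subseteq\mathcal A$ with the following property. If $g-g'\in W_R$, then $R(g)-R(g')\ll R(g)$. Otherwise, $R(g)\ll R(g')$ or $R(g')\ll R(g)$.*

In view of (H1), we omit the argument when comparing two rectangles at the same $g\in\mathcal A$. A rectangle is **insensitive** if its sign is the same at all offsets, affine or not.

**Lemma 6.** *Consider a homogeneous table system and disjoint sets $A,B,T\subseteq P$ of $22$ points each. Then some rectangle $[ab|tt']$ with $a\in A$, $b\in B$ and $t,t'\in T$ is insensitive.*

*Proof.* We first prove three claims. By symmetry, each of them also holds with rows and columns interchanged.

**Claim 1.** If $R$ is non-zero on $\mathcal A$, then $W_R$ contains $h_{pt}$ for some row $p$ and some column $t$ of $R$.

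Suppose that none of these four functions lies in $W_R$. We can then choose rational multiples of them, one after the other, such that the $16$ subset sums are distinct modulo $W_R$. At each step only finitely many multiples are excluded.

Each of the four terms of $R$ is invariant in one of the four directions. Hence, the alternating sum of $R$ over the $16$ subset sums is zero. By (H2), however, all terms of this sum except the largest are $\ll$ the largest. This contradiction proves Claim 1.

**Claim 2.** Let $|R_1|\le|R_2|\le|R_3|$.

- (a) If the three rectangles have pairwise disjoint point sets, then $R_1(g)\lesssim R_3(g')$ for all $g,g'\in\mathcal A$.
- (b) If they share one row $a$ and are otherwise pairwise disjoint, the same holds whenever $g(a)=g'(a)$.

We may assume that $R_1$ is non-zero on $\mathcal A$. Take $h_j=h_{p_jt_j}\in W_{R_j}$ from Claim 1. If the pairs $\{p_j,t_j\}$ are disjoint, the $h_j$ span $\mathcal A$ by (G3). Otherwise, we are in situation (b) and two of the $p_j$ equal $a$. The corresponding $h_j$ then span $\{h\mid h(a)=0\}$ by (G1).

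In both cases, $g'=g+c_1h_1+c_2h_2+c_3h_3$ for some rationals $c_j$. With $g_1=g+c_1h_1$ and $g_2=g_1+c_2h_2$, we obtain
$$R_1(g)\lesssim R_1(g_1)\lesssim R_2(g_1)\lesssim R_2(g_2)\lesssim R_3(g_2)\lesssim R_3(g').$$

**Claim 3.** Consider a block consisting of a row $a$, a set $B'$ of $9$ further rows, a column $t$, and a set $T'$ of $18$ further columns. Suppose that every rectangle in $(\{a\}\cup B')\times T'$ is $\ll[ab|tt']$ for all $b\in B'$ and $t'\in T'$. Then one of these rectangles $[ab|tt']$ is insensitive.

Within $B'\times T'$, take three disjoint blocks with three rows and six columns each. In each of them, take a rectangle of largest absolute value on $\mathcal A$. Let $B''\times T''$ be the block for which this value is least. By Lemma 5 and Claim 2(a), every rectangle $R$ in $B''\times T''$ satisfies
$$R(o)\ll[ab|tt'](g)\qquad\text{for all offsets }o\text{ and all }g\in\mathcal A,\ b\in B',\ t'\in T'.\tag{1}$$

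Next, split $T''$ into three pairs and match them with the three rows in $B''$. Together with the row $a$, this gives three rectangles as in Claim 2(b). Let $Q=[ab|t't'']$ be the smallest of them, and let $M=[ab|tt']$. Then
$$Q(g')\ll M(g)\qquad\text{for all }g,g'\in\mathcal A\text{ with }g'(a)=g(a).\tag{2}$$

We extend (2) to arbitrary offsets. Let $o(a)=g(a)$. Let $g'\in\mathcal A$ agree with $o$ at $a,t',t''$, and let $o'$ arise from $o$ by changing its value at $b$ to $g'(b)$. Then $Q(o')=Q(g')$. Pick $b'\in B''\setminus\{b\}$. We have $Q=[ab'|t't'']+[b'b|t't'']$, and the first summand does not involve $b$. Hence $Q(o)-Q(o')\ll M(g)$ by (1). Together with (2), this gives
$$Q(o)\ll M(g)\qquad\text{whenever }o(a)=g(a).\tag{3}$$

Finally, let $o$ be any offset. Let $g\in\mathcal A$ agree with $o$ at $a,b,t$, and let $o'$ arise from $o$ by changing its value at $t'$ to $g(t')$. Then $M(o')=M(g)$. We have $M=[ab|tt'']-Q$, and the first summand does not involve $t'$. By (3), $M(o)-M(g)\ll M(g)$. So $M(o)$ has the sign that $M$ has on $\mathcal A$, and Claim 3 follows.

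We now prove the lemma. The *size* of a block is the largest value $|R(0)|$ of a rectangle in it. Let $\Delta$ be the size of $(A\cup B)\times T$. If $\Delta=0$, all its rectangles vanish on $\mathcal A$ by (H1). They then vanish at all offsets by Lemma 5, and we are done.

So let $\Delta\ne0$. Call a block $(A_1\cup B_1)\times T_1$ *large* if $A_1\subseteq A$, $B_1\subseteq B$ and $T_1\subseteq T$ have at least $18$ elements each. We distinguish two cases.

*Case 1.* No large block has size $\ll\Delta$.

Deleting four rows and four columns leaves a large block. We can therefore choose, one after the other, three disjoint rectangles $R_j$ with $\Delta\lesssim R_j(0)$. Number them so that $|R_1|\le|R_2|\le|R_3|$, and let $R_{\max}$ be a largest rectangle of $(A\cup B)\times T$. By (H1) and Claim 2(a),
$$R_{\max}(g)\lesssim R_1(g)\lesssim R_3(g')\lesssim R_{\max}(g')\qquad\text{for all }g,g'\in\mathcal A.$$
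Thus $\Delta\lesssim R_{\max}(g)\lesssim\Delta$ for all $g$.

Let $R$ be any rectangle of the block. If $R\ll R_{\max}$, then $R(g)\ll\Delta$ for all $g$. Otherwise, $\Delta\lesssim R(g)\lesssim\Delta$ for all $g$, and (H2) forces $W_R=\mathcal A$. In both cases $R(g)-R(0)\ll\Delta$ for all $g\in\mathcal A$. Applying Lemma 5 to the tables $S_{pt}(y,y')-S_{pt}(0,0)$, we obtain $R(o)-R(0)\ll\Delta$ for all offsets $o$.

By additivity, every rectangle of the block is a sum of at most two rectangles that have one row in $A$ and one in $B$. Hence, some $[ab|tt']$ satisfies $\Delta\lesssim[ab|tt'](0)$. This rectangle is insensitive.

*Case 2.* Some large block has size $\ll\Delta$.

Add the missing rows and columns one at a time. At some step we have a large block $(A_1\cup B_1)\times T_1$ whose size is $\ll\Delta'$, where $\Delta'$ is the size after adding one more row or column.

*Case 2.1.* A column $t$ is added.

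Call two rows $p,q$ equivalent if $p=q$ or $[pq|tt'](0)\ll\Delta'$, where $t'\in T_1$. By additivity, this is an equivalence relation that does not depend on $t'$. It has at least two classes.

Suppose that each row in $A_1$ is inequivalent to at most $8$ rows in $B_1$, and vice versa. Then any two rows in $A_1$ are equivalent to a common row in $B_1$, and every row in $B_1$ is equivalent to a row in $A_1$. So there is only one class, a contradiction.

Hence, some row on one side is inequivalent to $9$ rows on the other side. Claim 3 applies to these rows, the column $t$, and any $18$ columns from $T_1$.

*Case 2.2.* A row $a$ is added, say $a\in A$.

Call two columns $t,t'\in T_1$ equivalent if $t=t'$ or $[ab|tt'](0)\ll\Delta'$, where $b\in B_1$. Again, this is an equivalence relation that does not depend on $b$ and has at least two classes. A column $t$ from a smallest class is inequivalent to at least $9$ columns. Claim 3, with rows and columns interchanged, applies to $t$, these $9$ columns, the row $a$, and any $18$ rows from $B_1$.

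In both subcases, the insensitive rectangle has one row in $A$ and one in $B$. $\square$

**Theorem 7.** *For every similarity measure $\sigma$ and every $d\ge3$, the class $\mathcal T_d$ defeats $\mathcal S[\sigma]$.*

*Proof.* We use only three letters, and write an instance as $(p,y)\in\mathbb N^2\times\mathbb N$. Let $s(w,u)=\log\sigma(w,u)$ if $\sigma(w,u)>0$, and $s(w,u)=0$ otherwise. Given $m$ and $\gamma$, fix a small $\delta>0$ and a generic set $P$ of $n$ points. We take $n$ so large that Proposition 4 applies with $\delta$ and $k=22$.

Regard $\mathbb N^3\subseteq\mathcal A$ as the set of affine functions with coefficients in $\mathbb N$. For such an $f$ and a rectangle $R$, let $\tilde R(f)$ be given by the formula in Definition 6, with the entries $s((p,f(p)),(t,f(t)))$ in place of $S_{pt}(o)$.

For $k\ge1$, let $G_k\subseteq\mathcal A$ consist of the functions whose coefficients have numerators and denominators of absolute value at most $k$. Put $e_R(f)=\lfloor\log_{1+1/k}|\tilde R(f)|\rfloor$, with $e_R(f)=0$ if $\tilde R(f)=0$.

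**Claim 1.** There is a set $f_k+\lambda_kG_k\subseteq\mathbb N^3$ with $\lambda_k>0$ on which every $e_R$ is canonical, and on which the following data do not depend on $f$:

- the sign of each $\tilde R(f)$ and the residue of each $e_R(f)$ modulo $k^2$;
- the truth value of each inequality $j|\tilde R(f)|\le|\tilde R'(f)|$ with $1\le j\le k$;
- for all distinct $p,t\in P$, the truth value of $\sigma((p,f(p)),(t,f(t)))=0$.

These data form a coloring with finitely many colors. Scale $G_k$ into $\mathbb Z^3$ and take a set given by Proposition 2. Apply Proposition 3 to this set, then to the resulting set, and so on, once for each rectangle. Translate the last set into $\mathbb N^3$. Now pass to the successive copies in reverse order. A canonical coloring remains canonical on subsets, and Claim 1 follows.

The instances $u_t^\pm=(t,f_k(t)\pm\lambda_k)$, $t\in P$, form a ladder for the threshold language $\{u\mid u_3>f_k(u_1,u_2)\}$. We call it the $k$-th ladder. Define
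$$S^{(k)}_{pt}(y,y')=s\bigl((p,f_k(p)+\lambda_ky),\,(t,f_k(t)+\lambda_ky')\bigr).$$
For any fixed $y,y'\in\mathbb Q$, this is defined for all large $k$, since $G_k$ then contains the constant functions $y$ and $y'$. A rectangle is *$k$-sensitive* if, computed from $S^{(k)}$, it takes both a positive and a negative value at offsets with values in $\{-1,1\}$.

**Claim 2.** For infinitely many $k$, there are no disjoint sets $A,B,T\subseteq P$ of $22$ points each such that all rectangles $[ab|tt']$ with $a\in A$, $b\in B$ and distinct $t,t'\in T$ are $k$-sensitive.

Fix a non-principal ultrafilter on the positive integers, and let "almost all" refer to it. The sequences $(S^{(k)}_{pt}(y,y'))_k$ define a table system $S$ with values in the corresponding ultrapower of $\mathbb R$, which is an ordered field. For $g\in\mathcal A$, the value $R(g)$ is represented by the sequence $\tilde R(f_k+\lambda_kg)$. Any two functions $g,g'$ lie in $G_k$ for all large $k$, so Claim 1 gives (H1).

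To verify (H2), let $R$ be non-zero on $\mathcal A$. Let $W_R^{(k)}$ be the subspace witnessing that $e_R$ is canonical at stage $k$. The set $W_R$ of those $g$ that lie in $W^{(k)}_R$ for almost all $k$ is a subspace.

If $g-g'\in W_R$, then for almost all $k$ the numbers $\tilde R(f_k+\lambda_kg)$ and $\tilde R(f_k+\lambda_kg')$ have the same sign and differ by a factor of at most $1+1/k$. If $g-g'\notin W_R$, then for almost all $k$ their values of $e_R$ differ by at least $k^2$. The numbers themselves then differ by a factor of at least $(1+1/k)^{k^2-1}$, which tends to infinity. Hence (H2) holds, and $S$ is homogeneous.

Suppose that Claim 2 fails. There are only finitely many triples $(A,B,T)$ and finitely many offsets with values $\pm1$. So one triple, together with one choice of witnessing offsets, works for almost all $k$. In $S$, every rectangle $[ab|tt']$ of this triple then takes both signs. This contradicts Lemma 6 and proves Claim 2.

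Fix a $k$ as in Claim 2. Take it so large that any values $\pm1$ at any two points of $P$ are attained by a member of $G_k$, and consider the $k$-th ladder. By the last item of Claim 1, whether $\sigma(w,u)=0$ depends only on the rungs of $w$ and $u$, provided that these rungs are distinct. In particular, $B_{\sigma_\alpha}(w,\bot)$ cuts no rung other than that of $w$.

For $a\ne b$, let $T(a,b)$ be a largest subset of $P\setminus\{a,b\}$ such that $[ab|tt']$ is $k$-sensitive for all distinct $t,t'\in T(a,b)$. The set of triples $(a,b,t)$ with $t\in T(a,b)$ contains no product of three sets of size $22$. Such sets would be disjoint, since each triple has distinct entries, and they would contradict Claim 2. By Proposition 4,
$$\sum_{a\ne b}|T(a,b)|<\delta n^3.$$

**Claim 3.** If $w$ lies on rung $a$ and $v$ on rung $b\neq a$, then every $B_{\sigma_\alpha}(w,v)$ cuts at most $2|T(a,b)|$ other rungs.

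Suppose that it cuts another rung $t$. Each of $\sigma(w,\cdot)$ and $\sigma(v,\cdot)$ vanishes on both instances of this rung or on neither. If one of them, or one of $\alpha(w)$ and $\alpha(v)$, were zero, the two instances would be treated alike. So all these quantities are positive. On such rungs, membership in the bisector is the condition $D(u)>\theta$, where
$$D(u)=s(w,u)-s(v,u),\qquad\theta=\log\alpha(v)-\log\alpha(w).$$

Let $t\ne t'$ be two cut rungs whose positive instances lie in the bisector. Then $D(u_t^+)-D(u_{t'}^-)>0$ and $D(u_t^-)-D(u_{t'}^+)<0$. Both numbers are values of $[ab|tt']$ at offsets with values $\pm1$, so this rectangle is $k$-sensitive. Hence, there are at most $|T(a,b)|$ such rungs. The same bound holds for the cut rungs whose negative instances lie in the bisector. This proves Claim 3.

Lemma 2 now applies with $\bar c=2\delta n$. The expected least error is at least $\frac12-m^2/n-2\delta m^2$. This is at least $\frac12-\gamma$ if $\delta$ is small enough and $n$ is large enough. $\square$

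Theorem 1 also covers one letter, by restriction. Combining it with Theorem 7, we obtain:

**Corollary 8.** *There is a similarity measure $\sigma$ such that $\mathcal T_d$ is learnable with respect to $\mathcal S[\sigma]$ if and only if $d\le2$. This holds both for standard and for ordinal hypotheses.*

Condition (G2) cannot be dropped from Lemma 5. For base points $(t,t^2)$ on a parabola, consider the slopes $S_{pt}(y,y')=(y-y')/(p-t)$. At an affine offset $c_0+c_1t+c_2t^2$, they equal $c_1+c_2(p+t)$. So all rectangles vanish on $\mathcal A$, although they do not vanish at arbitrary offsets.

## 6 Application: Feature Weighting and Smooth Concepts

Practical systems often tune a measure by weighting a fixed list of component similarities $\sigma_1,\dots,\sigma_k$. Theorem 3 bounds what this can achieve, regardless of how the components are designed.

**Corollary 9.** *Let $\sigma_1,\dots,\sigma_k$ be arbitrary similarity measures.*

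(1) *If $d\ge2k+3$, then $\mathcal T_d$ defeats the class of all measures $\sum_j\theta_j(w)\sigma_j(w,u)$, in which every case $w$ has its own weights $\theta_j(w)\ge0$.*

(2) *If the $\sigma_j$ are positive and $d\ge k+4$, then $\mathcal T_d$ defeats the class of all measures $\alpha(w)\prod_j\sigma_j(w,u)^{\theta_j}$ with $\alpha\ge0$ and $\theta\in\mathbb R^k$.*

*Proof.* Fix two cases $w$ and $v$. In (1), their bisectors are positivity sets of functions in the span of the $\sigma_j(w,\cdot)$ and the $\sigma_j(v,\cdot)$. This includes the case $v=\bot$. In (2), they are positivity sets of functions in the span of $1$ and the $\log(\sigma_j(w,\cdot)/\sigma_j(v,\cdot))$, while the bisectors with $\bot$ are $\emptyset$ and $\Sigma^*$. By Proposition 1(b), the bisector dimensions are at most $2k$ and $k+1$, respectively. Theorem 3 applies. $\square$

Linearity of the targets is not essential, since Definition 5 only concerns a small neighborhood of one decision boundary.

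**Corollary 10.** *Let $\mathcal C$ contain the sets $\{x\in\mathbb R^k\mid\Phi(x,\theta)>0\}$ for all $\theta$ near some $\theta_0\in\mathbb R^d$, where $d\ge3$ and $\Phi$ is real-analytic. Let $Z$ be a connected analytic submanifold of $\mathbb R^k$ on which $\Phi(\cdot,\theta_0)=0$ and $\nabla_x\Phi(\cdot,\theta_0)\ne0$. If the $d$ functions $\partial\Phi/\partial\theta_j(\cdot,\theta_0)$ are linearly independent on $Z$, then $\mathcal C$ defeats every class of measures of bisector dimension at most $d-3$.*

*Proof.* The determinant of the gradients $\nabla_\theta\Phi(\cdot,\theta_0)$ at $d$ points of $Z$ is a non-zero analytic function on $Z^d$. Hence, there are distinct $z_1,\dots,z_n\in Z$ such that any $d$ of the forms $\ell_t(f)=\nabla_\theta\Phi(z_t,\theta_0)\cdot f$ are independent. Choose vectors $\nu_t$ with $\nabla_x\Phi(z_t,\theta_0)\cdot\nu_t=1$. Then
$$\Phi(z_t+\varepsilon y\nu_t,\ \theta_0-\varepsilon f)=\varepsilon\,(y-\ell_t(f))+o(\varepsilon).$$
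For finite $F$ and $Y$ and small $\varepsilon>0$, the map $x(t,y)=z_t+\varepsilon y\nu_t$ therefore satisfies Definition 5. Theorem 3 applies. $\square$

For example, disks in the plane satisfy the hypothesis with $d=3$, so they defeat every single measure. Balls in $\mathbb R^3$ satisfy it with $d=4$, and ellipses in the plane with $d=5$. Both classes therefore defeat $\mathcal S[\sigma]$ for every $\sigma$.

## 7 Conclusions

In the limit, a suitably designed similarity measure lets the stored cases carry an entire hypothesis. With a distribution-free bound on the sample size, this is impossible already for threshold languages, as long as cases come from the sample and similarities are only compared. Selecting and weighting cases under a fixed measure suffices for two letters and fails for three. For $d\ge3$ letters, the class of measures must have bisector dimension at least $d-2$, and this is exact for ordinal hypotheses. No naturalness assumption enters these lower bounds.

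The restriction to comparisons is essential. Suppose that the learner adds up the weighted similarities of all positive cases and subtracts those of all negative cases. The fixed measure $(1+\pi(w)\cdot\pi(u))/((1+|w|)(1+|u|))$ then suffices for every $d$, since the perceptron algorithm produces a consistent threshold language of this form (cf. [ABR64]). Thus retrieval is strictly weaker than summation, even when the measure may be designed freely.

Three questions are not settled here. For standard hypotheses and $d\ge3$, we have located the least sufficient bisector dimension only between $d-2$ and $d+1$. We do not know whether some asymmetric measure makes the weights in Theorem 1 unnecessary. Finally, our proofs do not determine how the required sample size grows with the length of the strings.
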